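# Penalty Calibration from the Largest Dimension Jump

Claude

*Autonomous unpublished manuscript*

**Abstract.** The slope heuristics tunes a model selection penalty by plotting the selected dimension against the penalty constant, locating the largest jump, and doubling the constant found there. Existing theory shows that the dimension falls within a short window, but not that any single jump is large. It therefore covers only variants that use a threshold or a window width. In this paper, we analyze the largest-jump rule itself, for arbitrary finite collections of linear models in Gaussian regression. Let $\sigma^2R$ be the oracle risk. For a polynomial collection containing $\mathbb R^n$, the rule estimates $\sigma^2$ consistently and satisfies an oracle inequality with leading constant tending to one whenever $R\ll n^{4/5}$, up to logarithmic factors. Beyond this order it can fail, even for nested models. On Sobolev ellipsoids it attains the minimax rate above smoothness $(\sqrt6-2)/4$ and misses it below. We also find the sharp limit on the size of the collection. The proofs rest on a Stein inequality for the penalty path and an isolation lemma for orthogonal projections.

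## 1 Introduction

A penalized model selection criterion usually contains a constant that the analyst does not know. In regression, Mallows's $C_p$ charges $2\sigma^2$ per dimension, and estimating $\sigma^2$ from residuals requires a good model to begin with.

Birgé and Massart (2007) proposed to read the constant off the penalty path. If the charge $C$ per dimension is below $\sigma^2$, a very large model is selected, and if it is above $\sigma^2$, a small one is. One can therefore find where the selected dimension drops and use twice that value. The simplest implementation takes the *largest jump* of the selected dimension (Lebarbier, 2005; Arlot and Massart, 2009). It has no tuning parameter, is implemented in the package `capushe` (Baudry et al., 2012), and remains in use (Caron Parte et al., 2026). The experiments of Arlot and Massart (2009, Section 3.3) show two things:

(i) Usually one jump stands out, and the rule is competitive with $C_p$.

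(ii) Sometimes the drop splits into several jumps at distant values of $C$, and the selected model depends on which is used.

Theory has explained neither observation. Arlot (2019a, Section 2.5) points out that the known bounds do not produce a single large jump, and gives guarantees for two other rules instead. The need to analyze these algorithms in the form in which they are used is raised again in Arlot (2019b, Section R.3). To our knowledge, it has remained open when the largest-jump rule is valid, even for nested models.

We answer this question in the Gaussian setting of Birgé and Massart. The drop may split, but we show that *the noise prevents all of its pieces from being small*. With $M$ models of dimension up to $n$ and little bias, some jump has order at least $n/\log(Mn)$. Bias spread over many dimensions breaks the drop into smaller pieces, and the rule fails once they are smaller than a jump caused by the signal. This produces the critical order $n^{4/5}$.

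Concentration inequalities alone cannot give these results, because they locate the drop without resolving it. Our proofs bound the probability that models of very different dimensions are nearly tied.

## 2 Preliminaries

We observe
$$Y=\mu+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_n),$$
where $\mu\in\mathbb R^n$ and $\sigma>0$ are unknown. Norms and inner products are Euclidean for vectors and Frobenius for matrices. The letter $K$ denotes a universal positive constant that may change between occurrences.

### 2.1 Collections of Linear Models

Let $(S_m)_{m\in\mathcal M}$ be $M\ge2$ distinct deterministic subspaces, with orthogonal projections $P_m$ and dimensions $D_m$. They need not be nested, and the projections need not commute. Fix a model $m_1$ of largest dimension, and put
$$N=D_{m_1},\qquad L=\log(MN).$$

### 2.2 Bias and Oracle Risk

We measure squared bias and risk in units of $\sigma^2$:
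$$\beta_m=\frac{\|(I-P_m)\mu\|^2}{\sigma^2},\qquad \beta(d)=\min_{m:\,D_m\le d}\beta_m,\qquad R=\min_m\,(\beta_m+D_m).$$
An empty minimum is infinite. Note that $\sigma^2R=\min_m\mathbb E\|P_mY-\mu\|^2$, and that $\beta(d)\le R$ for $d\ge R$. We also set
$$B=\max\{\beta(N/2),\,\beta_{m_1}\},\qquad A=B+\sqrt{NL}.$$
Finally, let $\rho=0$ if $S_{m_1}$ contains every model, and $\rho=\beta_{m_1}+\sqrt{NL}$ otherwise.

## 3 Calibrating the Penalty

### 3.1 The Largest-Jump Rule

For $C>0$, let
$$\hat m(C)\in\operatorname*{argmin}_{m\in\mathcal M}\ \|Y-P_mY\|^2+CD_m,$$
with ties resolved toward the smallest dimension. Then $D(C)=D_{\hat m(C)}$ is a nonincreasing step function, with jumps $\Delta(C)=D(C-)-D(C)$. Define
$$J=\max_{C>0}\Delta(C),\qquad \hat C\in\operatorname*{argmax}_{C>0}\Delta(C),\qquad \hat\mu_{\rm jump}=P_{\hat m(2\hat C)}Y .$$
Our results hold for any choice among jumps of equal size.

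### 3.2 Threshold and Window Rules

The threshold rule takes the first $C$ at which $D(C)$ falls below a prescribed level. The window rule maximizes the total fall of $D(C)$ over a window of prescribed width. When $\mathbb R^n$ is in the collection, both are consistent if they are suitably tuned and $R+L=o(n)$ (Arlot, 2019a, Theorem 1 and Proposition 3). That analysis allows the drop to consist entirely of jumps of size one, in which case $\hat C$ could lie anywhere.

## 4 Main Results

Our first result says that a large jump exists, whatever the geometry of the collection.

**Theorem 4.1.** *Suppose $A\le N/256$. For every $b>0$,*
$$\mathbb P(J\le b)\le\pi(b):=K\min\left\{\frac{(b+L)A\sqrt L}{N^{3/2}},\ \ L^3\Big(\frac{Ab^{3/2}}{N^2}+N^{-1/22}\Big)\right\}.\tag{1}$$

If $B=O(\sqrt{NL})$ and $L=o(\sqrt N)$, the first bound gives a jump of order $N/L$. For polynomial collections, the second gives a jump of order $N^{4/3}A^{-2/3}L^{-2}$, which is better when the bias is large. A sufficiently large jump can only occur near $\sigma^2$, and this yields the guarantee for the rule.

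**Theorem 4.2.** *Suppose $A\le N/256$, and let $b>0$ and $\eta$ satisfy*
$$32\left(\sqrt{\frac Lb}+\frac{\beta(b/2)+\rho}{b}\right)\le\eta\le\frac1{10}.\tag{2}$$
*With probability at least $1-\pi(b)-5/N$, we have $|\hat C/\sigma^2-1|\le\eta$ and*
$$\|\hat\mu_{\rm jump}-\mu\|^2\le(1+20\eta)\min_m\|P_mY-\mu\|^2+\frac{40\sigma^2L}{\eta}.\tag{3}$$

**Corollary 4.3.** *Let $n\to\infty$, with the collection, $\mu$ and $\sigma$ depending on $n$. Suppose that the collection contains $\mathbb R^n$ and that either*

*(a) $(R+L)\big(L+B\sqrt{L/n}\big)=o(n)$, or*

*(b) $L=n^{o(1)}$ and $L^6R^3(B^2+nL)=o(n^4)$.*

*Then $\hat C/\sigma^2\to1$ in probability, and (3) holds with probability tending to one for each fixed $\eta\in(0,1/10]$. If also $L=o(R)$, then*
$$\frac{\|\hat\mu_{\rm jump}-\mu\|^2}{\min_m\|P_mY-\mu\|^2}\to1\quad\text{in probability}.$$
*When $M$ is polynomial in $n$, condition (b) holds if $R=o(n^{4/5}/\log^{6/5}n)$.*

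Section 6 shows that the exponent $4/5$ cannot be improved. It also shows that (a) is sharp when $B=O(\sqrt{nL})$, where it reads $(R+L)L=o(n)$.

**Remark 1.** Suppose $\rho=0$, $L=o(\sqrt N)$, and $\beta(cN/L)=O(\sqrt N)$ for each fixed $c>0$. Taking $b=2cN/L$ with $c$ small gives $\hat C/\sigma^2=1+O_P(L/\sqrt N)$. For polynomial collections, this is the parametric rate up to a logarithm.

**Remark 2.** If $S_{m_1}$ contains every model, then projecting $\mu$ onto $S_{m_1}$ leaves the path unchanged and lowers all losses by the same amount. The theorems may then be applied with the biases of the projected mean, so they also cover collections in which every model is badly biased.

## 5 Reduction to Near-Ties

This section gives the ingredients of Theorem 4.1. Here and in the appendix we rescale so that $\sigma=1$. Put $v_m=(I-P_m)\mu$ and
$$Z_m=\|P_m\varepsilon\|^2-D_m-2\langle\varepsilon,v_m\rangle,\qquad X_m=\|\varepsilon\|^2-\|Y-P_mY\|^2=D_m-\beta_m+Z_m .$$
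The model $\hat m(C)$ maximizes $X_m-CD_m$. Let $H$ be the least concave majorant of the points $(D_m,X_m)$. A jump of size $\Delta$ at $C$ is an edge of $H$ with slope $C$ and horizontal length $\Delta$. We work on the range of dimensions $\mathcal D=[5N/8,7N/8]$, where $H$ is nearly linear.

### 5.1 A Stein Inequality for the Penalty Path

For a compact interval $\mathcal I\subset(0,\infty)$, define the energy of the path by
$$\mathcal E(\mathcal I)=\sum_{C\in \mathcal I:\ \Delta(C)>0}\frac{\|(P_{\hat m(C-)}-P_{\hat m(C)})Y\|^2}{\Delta(C)} .$$
Let $\operatorname{sdf}(C)=\mathbb E[\langle\varepsilon,P_{\hat m(C)}Y\rangle-D(C)]$ be the search degrees of freedom (Tibshirani, 2015).

**Lemma 5.1.** *For every collection and every $\mu$, $\ 2\,\mathbb E\,\mathcal E(\mathcal I)\le\int_{\mathcal I}\operatorname{sdf}(C)\,dC$.*

The proof applies Stein's lemma to the selected fit averaged over $C$. For nested models, Chen et al. (2023) identified such an average with a stacked estimator, and showed that its divergence has one extra term for each block of an isotonic regression. Lemma 5.1 extends that calculation, as an inequality, to arbitrary collections. A path that crosses $\mathcal D$ in steps of size at most $b$ has energy of order at least $N/(b+L)$, which gives the first bound in (1).

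### 5.2 Adding Curvature

The search degrees of freedom also counts competition between models of equal dimension, which has no effect on $J$. The second bound in (1) avoids this loss.

Let $\mathcal M_0=\{m:\beta_m\le N\}$. Given deterministic offsets $(a_m)$, say that a *$(b,\delta)$-tie* occurs if there are $m,m'\in\mathcal M_0$ with $|D_m-D_{m'}|\ge b$ such that both $a_m+Z_m$ and $a_{m'}+Z_{m'}$ are within $\delta$ of $\max_{j\in\mathcal M_0}(a_j+Z_j)$. Let $p(b,\delta)$ be the supremum over the offsets of the probability of such a tie.

**Lemma 5.2.** *If $A\le N/256$ and $r=3200\,b\le N$, then*
$$\mathbb P(J\le b)\le 5/N+1040\;p\big(b,\,2r^2A/N^2\big).$$

Small jumps could be packed into an arbitrarily short range of $C$, where no fixed penalty would detect them. The proof spreads them out by adding a penalty that is quadratic in the dimension.

### 5.3 An Isolation Lemma for Projections

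Near-ties are controlled by the following geometric fact, which does not depend on the ambient dimension.

**Lemma 5.3.** *Let $L\ge1$, and let $(u_i)$ be at most $e^L$ unit vectors with $\langle u_i,u_j\rangle\ge0$ for all $i,j$. For real numbers $c_i$, put $h_i(x)=\langle u_i,x\rangle-c_i$ and $h=\min_ih_i$. If $\xi$ is standard Gaussian, then for every $\alpha>0$,*
$$\mathbb P(0\le h(\xi)\le\alpha)\le K\alpha L^3\,\mathbb P(h(\xi)\ge0)+6e^{-2L}.$$

Because the main term is proportional to the mass of the polyhedron, the bound can be summed over the cells of a partition. The sign condition cannot be dropped, as a thin slab shows. After conditioning, it holds for the cells on which one projection beats the others.

**Lemma 5.4.** *Let $W$ be an $n\times n$ matrix of independent standard Gaussians. For real offsets $a_m$, let $m_*$ maximize $V_m=a_m+\langle P_m,W\rangle$ over $\mathcal M_0$. If $A\le N/256$, then with probability at least $1-K\alpha L^3-6/N$,*
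$$V_{m_*}-V_m>\alpha\sqrt{|D_m-D_{m_*}|}\qquad\text{for all }m\in\mathcal M_0\setminus\{m_*\}.$$

A Gaussian comparison transfers this to the quadratic forms $Z_m$.

**Lemma 5.5.** *If $A\le N/256$, then for all $b,\delta>0$,*
$$p(b,\delta)\le K\left(\frac{L^3\delta}{\sqrt b}+\frac{\sqrt N L^{3/2}}{\delta^2}+\frac1N\right).$$

## 6 Limits of the Largest-Jump Rule

We now show that the restrictions in Corollary 4.3 are properties of the rule. Let $e_1,\dots,e_n$ be the standard basis. The *nested collection* consists of the spaces $\operatorname{span}(e_1,\dots,e_m)$ for $0\le m\le n$.

**Theorem 6.1.** *Let $\sigma=1$. There is a universal constant $K_0$ such that the following hold for large $n$. All the collections contain $\mathbb R^n$.*

*(i) Take the nested collection. Let $0<\theta\le1$, and let $d$ be an integer with $K_0(n/\theta)^{2/3}\log^{1/3}n\le d\le n/2$. Suppose*
$$\mu_i=0\ \ (i<d),\qquad \mu_d^2\ge K_0d\log n,\qquad \mu_i^2=\theta(1-i/n)\ \ (i>d).$$
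*Then $R\le d+\theta n$ and $B\le\theta n$, and $\hat\mu_{\rm jump}=0$ with probability at least $1-K/n$.*

*(ii) For each integer $2\le d\le n/\log n$, there is a collection with $L\le Kn/d$ with the following property. If $\mu=\mu_1e_1$ with $\mu_1^2\ge K_0d\log n$, then $R\le d$ and $B=0$, and $\hat\mu_{\rm jump}=0$ with probability at least $1-K/n$.*

*(iii) There is a collection with $L\le K\sqrt n$ such that, for $\mu=0$, we have $R=B=0$ and $\|\hat\mu_{\rm jump}\|^2/n\to1$ in probability.*

In (i) and (ii), the loss and $\hat C$ can be made arbitrarily large while the bounds on $R$ and $B$ stay fixed. Taking $\theta=(\log n/n)^{1/5}$ and the smallest allowed $d$ in (i) gives failure with
$$R\le Kn^{4/5}\log^{1/5}n .$$
Smaller values of $\theta$ give failure with $R^3B^2\le Kn^4\log n$, matching the trade-off in condition (b) up to logarithms. Parts (ii) and (iii) show that neither $RL=o(n)$ nor $L^2=o(n)$ can be weakened to $O(n)$ in condition (a). The threshold rule needs only $R+L=o(n)$, so the two rules have different ranges of validity.

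Consider next the Sobolev ellipsoid $\Theta_s=\{\mu:\sum_ii^{2s}\mu_i^2\le n\sigma^2\}$, whose minimax risk has order $\sigma^2n^{1/(2s+1)}$.

**Corollary 6.2.** *Take the nested collection, and let $s_*=(\sqrt6-2)/4\approx0.112$.*

*(i) If $s>s_*$, then uniformly over $\Theta_s$, $\hat C/\sigma^2\to1$ in probability and $\|\hat\mu_{\rm jump}-\mu\|^2=O_P(\sigma^2n^{1/(2s+1)})$.*

*(ii) If $0<s<s_*$, there are $c>0$ and a sequence of means in $\Theta_s$ for which $\|\hat\mu_{\rm jump}-\mu\|^2\ge\sigma^2n^{1/(2s+1)+c}$ with probability tending to one.*

## 7 Relationship to Minimal Penalties and Anti-Concentration

### 7.1 Minimal Penalties

Birgé and Massart (2007) established the minimal penalty and the factor two in the present setting. Arlot and Massart (2009) treated regressograms with random design, and Arlot and Bach (2009) treated linear smoothers. The closest result to ours is Theorem 1 of Arlot (2019a). The arguments that we use to locate the drop, and to derive (3) from an accurate constant, are the standard ones from these papers. The new part is the size of an individual jump.

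### 7.2 Concave Majorants

For the nested collection with $\mu=0$, the function $H$ is the concave majorant of a random walk. Its edge lengths are then distributed as the cycle lengths of a uniform random permutation (see Abramson and Pitman, 2011). This description requires exchangeable increments, and so does not extend to a general mean or collection. Meyer and Woodroofe (2000) related the number of pieces of an isotonic fit to its degrees of freedom through Stein's lemma. Upper bounds on the search degrees of freedom of the kind we use appear in Cauchois et al. (2021).

### 7.3 Anti-Concentration

Nazarov's (2003) inequality bounds the probability in Lemma 5.3 by $K\alpha\sqrt L$, with no sign condition. Summing that bound over cells would cost a factor $M$. Relative bounds for independent coordinates are used in smoothed analysis (see Bach and Huiberts, 2025), and Lemma 5.3 allows arbitrary nonnegative correlations. The isolation lemmas of Mulmuley et al. (1987) and Beier and Vöcking (2006) concern set systems, that is, diagonal projections, and lose a factor equal to the number of coordinates. Lemma 5.4 applies to noncommuting projections and loses only $L^3$.

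## 8 Discussion and Conclusion

The largest-jump rule is valid for all polynomial collections when the oracle risk is somewhat below $\sigma^2n^{4/5}$. For rougher signals, or for collections of size $e^{K\sqrt n}$, it can fail while the threshold rule succeeds. This supports the advice of Arlot and Massart (2009) to compute both rules and inspect the path when they disagree.

Our guarantees hold in probability, and no bound on the expected loss in terms of $R$, $n$ and $\sigma$ alone is possible. Take the nested collection with $\mu=\mu_2e_2$. With positive probability, $\varepsilon_3^2>\dots>\varepsilon_n^2$, and the rule then returns zero once $\mu_2$ is large enough.

Several questions remain. There is a logarithmic gap at $n^{4/5}$, and the case $s=s_*$ is not covered. We have not optimized constants, and the second bound in (1) is informative only for very large $N$. Both bounds also use Gaussian noise, and we do not know for which other noise distributions the same exponents hold.

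## Appendix A. Proofs

We begin with some common estimates. Let $\Omega_x$ be the event that, for all $m$,
$$\big|\|P_m\varepsilon\|^2-D_m\big|\le2\sqrt{D_mx}+2x,\qquad|\langle\varepsilon,v_m\rangle|\le\sqrt{2\beta_mx}.\tag{A.1}$$
Lemma 1 of Laurent and Massart (2000) states that $\mathbb P(\chi_D^2\ge D+2\sqrt{Dx}+2x)$ and $\mathbb P(\chi^2_D\le D-2\sqrt{Dx})$ are at most $e^{-x}$. With the Gaussian tail bound, this gives $\mathbb P(\Omega_x^c)\le4Me^{-x}$. On $\Omega_x$,
$$|X_m-D_m+\beta_m|\le\beta_m/2+2\sqrt{D_mx}+6x.\tag{A.2}$$

Let $\Omega$ be the part of $\Omega_L$ on which, in addition,
$$\|(P_m-P_{m'})Y\|^2\ge\Delta-2\sqrt{2\Delta L}\qquad\text{whenever }\Delta=D_m-D_{m'}>0.\tag{A.3}$$
The space $S_m\cap S_{m'}^\perp$ has dimension at least $\Delta$, and the symmetric matrix $P_m-P_{m'}$ acts on it as the identity. The left side of (A.3) is therefore at least a noncentral $\chi^2_\Delta$ variable, which stochastically dominates a central one. Hence $\mathbb P(\Omega^c)\le4Me^{-L}+M^2e^{-2L}\le5/N$.

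The assumption $A\le N/256$ implies $1\le L\le N$ and $m_1\in\mathcal M_0$.

**Lemma A.1.** *Suppose $A\le N/256$, and let $w=128A/N\le1/2$. On $\Omega$:*

*(i) every edge of $H$ that meets $\mathcal D$ has slope in $[1-w,1+w]$;*

*(ii) every vertex of $H$ over $\mathcal D$ comes from a model in $\mathcal M_0$;*

*(iii) if $J\le b$, every closed subinterval of $\mathcal D$ of length $b$ contains a vertex.*

*Proof.* By (A.2), $X_m\le D_m-\beta_m/2+8A$ for all $m$. Also, $X_m\ge D_m-8A$ for $m_1$ and for a model attaining $\beta(N/2)$. Thus $|H(d)-d|\le8A$ on $[N/2,N]$. By concavity, the one-sided derivatives of $H(d)-d$ on $\mathcal D$ have absolute value at most $16A/(N/8)=w$, which proves (i). At a vertex over $\mathcal D$ we have $D_m-8A\le X_m$, so $\beta_m\le32A\le N$, which proves (ii). By (i), the edges meeting $\mathcal D$ have positive slope. They are therefore jumps, of length at most $J$, which proves (iii). ∎

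**Proof of Lemma 5.1.** Write $\mathcal I=[c_0,c_1]$, and consider the convex function
$$\Psi(y)=\frac12\int_{\mathcal I}\max_m\big(\|P_my\|^2-CD_m\big)\,dC .$$
Let $U$ be the set of $y$ for which the points $(D_m,\|P_my\|^2)$ are distinct, no three with distinct dimensions are collinear, and no two are joined by a segment of slope $c_0$ or $c_1$. Each requirement excludes the zeros of finitely many nonzero polynomials. For collinearity, this holds because a projection is an extreme point of $\{Q:0\preceq Q\preceq I\}$, and so is not a proper convex combination of two others. Hence $U$ is open and has full measure. On $U$, the list of models selected for $C\in\mathcal I$ is locally constant.

For $y\in U$, let $C_i$ be the jump locations in $\mathcal I$ and $\Delta_i$ their sizes. Put $Q_i=P_{\hat m(C_i-)}-P_{\hat m(C_i)}$. Then $\operatorname{tr}Q_i=\Delta_i$, $C_i=y^{\mathsf T}Q_iy/\Delta_i$, and
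$$\nabla\Psi(y)=\int_{\mathcal I}P_{\hat m(C)}y\,dC=(c_1-c_0)P_{\hat m(c_1)}y+\sum_i(C_i-c_0)Q_iy .$$
Since $\nabla C_i=2Q_iy/\Delta_i$,
$$\operatorname{div}\nabla\Psi(y)=\int_{\mathcal I}D(C)\,dC+2\sum_i\frac{\|Q_iy\|^2}{\Delta_i}.\tag{A.4}$$
The distributional Laplacian of $\Psi$ is a nonnegative measure, with density (A.4) on $U$. Moreover, $\nabla\Psi$ grows at most linearly. Gaussian integration by parts therefore gives
$$\mathbb E\langle\varepsilon,\nabla\Psi(Y)\rangle\ge\mathbb E\int_{\mathcal I}D(C)\,dC+2\,\mathbb E\,\mathcal E(\mathcal I),$$
which is the claim. ∎

**Proof of Lemma 5.2.** Work on $\Omega\cap\{J\le b\}$. Put $\kappa=A/N^2$, and for $t\in\mathbb R$ let $d(t)$ maximize
$$H_t(d)=H(d)-d-\kappa(d-t)^2$$
over the domain of $H$. The function $d(\cdot)$ is the proximal map of a convex function, so it is nondecreasing and $1$-Lipschitz. By Lemma A.1(i), each $d\in\mathcal D$ equals $d(t)$ for some $t$ with $|t-d|\le w/(2\kappa)=64N$.

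Let $\bar d(t)$ be the point of $\mathcal D$ nearest to $d(t)$. The function $\bar d(t+r)-\bar d(t)$ takes values in $[0,r]$, vanishes outside $[-65N,65N]$, and has integral $rN/4$. Let $\mathcal T$ be the set where it is at least $3b$. Then
$$rN/4\le r|\mathcal T|+390\,bN\le r|\mathcal T|+rN/8,$$
so $|\mathcal T|\ge N/8$.

Fix $t\in\mathcal T$. The function $H_{t+r}$ is nondecreasing on $[d(t),d(t+r)]$, an interval of length at most $r$. Also, $H_{t+r}-H_t$ is affine with slope $2\kappa r$. Consequently,
$$H_t(d)\ge\max H_t-2\kappa r^2\qquad\text{for }d\in[d(t),d(t+r)].$$
This interval meets $\mathcal D$ in an interval of length at least $3b$. By Lemma A.1, it contains two vertices at distance at least $b$, both from models in $\mathcal M_0$.

Take the deterministic offsets $a_m=-\beta_m-\kappa(D_m-t)^2$. Then $a_m+Z_m\le H_t(D_m)$ for all $m$, with equality at vertices. So a $(b,2\kappa r^2)$-tie occurs for these offsets. Integrating over $t\in[-65N,65N]$ and taking expectations gives
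$$\frac N8\,\mathbb P(\Omega\cap\{J\le b\})\le130N\,p(b,2\kappa r^2).\qquad∎$$

**Proof of Lemma 5.3.** Put $\lambda=\sqrt{6L}$ and $t=1/\lambda$. For a standard Gaussian vector $g$,
$$\mathbb P\big(\max_i|\langle u_i,g\rangle|>\lambda\big)\le2e^{-2L}.\tag{A.5}$$
The claim is trivial unless $\alpha L^3$ is below a small universal constant. We assume that it is, and in particular that $\alpha\le t$.

Let $c=\mathbb E(g_1-4)_+>0$ and $k=\lceil8L/c^2\rceil$. Call a set of indices *spread* if $\langle u_i,u_j\rangle\le1/k$ for all distinct members $i,j$. The sum of the $u_i$ over a spread set of size at most $k$ has squared norm at most $2k$.

*Step 1: a point of the polyhedron is rarely close to $k$ spread facets.* Let $E$ be the set of $x$ such that $h(x)\ge0$, $\max_i|\langle u_i,x\rangle|\le\lambda$, and $h_i(x)\le3t$ for all $i$ in some spread set of size $k$. We show that
$$\mathbb P(\xi\in E)\le e^{-2L}.\tag{A.6}$$

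Fix $x\in E$ with such a set $\mathcal S$, and put $x'=\sqrt{1-t^2}\,x+tg$. For $i\in\mathcal S$,
$$h_i(x')\le h_i(x)+t^2\lambda+t\langle u_i,g\rangle\le t\,(4+\langle u_i,g\rangle).$$
Thus $x'\in E$ forces $f(g):=\sum_{i\in\mathcal S}(-4-\langle u_i,g\rangle)_+$ to vanish. The function $f$ has mean $ck$ and is $\sqrt{2k}$-Lipschitz. By Gaussian concentration, $\mathbb P(x'\in E)\le e^{-c^2k/4}\le e^{-2L}$.

Now let $\xi'=\sqrt{1-t^2}\,\xi+tg$, with $g$ independent of $\xi$. Since their correlation is nonnegative, $\xi$ and $\xi'$ can be realized as conditionally independent and identically distributed given a third Gaussian vector. By Jensen's inequality,
$$\mathbb P(\xi\in E)^2\le\mathbb P(\xi\in E,\ \xi'\in E)\le e^{-2L}\,\mathbb P(\xi\in E),$$
which proves (A.6).

*Step 2: choosing representatives for the nearby facets.* Write $\xi=z+t^2g$, where now $z\sim\mathcal N(0,(1-t^4)I)$ and $g\sim\mathcal N(0,I)$ are independent. Let $\mathcal F(z)=\{i:h_i(z)\le2t\}$. Scan $\mathcal F(z)$ in a fixed order and greedily build a spread subset $\mathcal S(z)$, stopping if its size reaches $k$.

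By (A.5), outside an event of probability $4e^{-2L}$, all the $|\langle u_i,g\rangle|$ and $|\langle u_i,\xi\rangle|$ are at most $\lambda$. In that case $|h_i(\xi)-h_i(z)|\le t$ for all $i$, which has two consequences:

- If $h(\xi)\ge0$ and $|\mathcal S(z)|=k$, then $\xi\in E$.
- Every $i$ with $h_i(\xi)\le\alpha$ belongs to $\mathcal F(z)$.

*Step 3: one translation moves away from all nearby facets.* Fix $z$ with $|\mathcal S(z)|<k$, and let $v=\sum_{i\in\mathcal S(z)}u_i$. By the sign condition, $\langle u_i,v\rangle\ge0$ for all $i$. Since $\mathcal S(z)$ is a maximal spread subset, we also have $\langle u_i,v\rangle\ge1/k$ for all $i\in\mathcal F(z)$. Define
$$G_0=\{g:h(z+t^2g)\ge0\},\qquad G_1=\{g\in G_0:h_i(z+t^2g)>\alpha\text{ for all }i\in\mathcal F(z)\}.$$
Then $G_0+\zeta\subseteq G_1$ for $\zeta=2\alpha kt^{-2}v$, and $\|\zeta\|\le K\alpha L^{5/2}\le1$. Writing $\gamma$ for standard Gaussian measure,
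$$\gamma(G_1)\ge\int_{G_0}e^{-\langle\zeta,g\rangle-\|\zeta\|^2/2}\,d\gamma(g)\ge e^{-2\lambda\|\zeta\|}\gamma(G_0)-e^{-3L}.$$
The last inequality discards the set where $\langle\zeta,g\rangle>\lambda\|\zeta\|$. It follows that
$$\gamma(G_0\setminus G_1)\le K\alpha L^3\gamma(G_0)+e^{-3L}.$$

By Step 2, outside an event of probability $4e^{-2L}$, the condition $0\le h(\xi)\le\alpha$ implies that either $\xi\in E$, or $|\mathcal S(z)|<k$ and $g\in G_0\setminus G_1$. Integrating over $z$ and using (A.6) completes the proof. ∎

**Proof of Lemma 5.4.** We may assume that $\mathcal M_0$ has at least two elements. Fix $m\in\mathcal M_0$ and write $P=P_m$. The map $W\mapsto W^\circ=PWP+(I-P)W(I-P)$ is an orthogonal projection on the space of matrices. So $W^\circ$ is standard Gaussian on its range and is independent of $W-W^\circ$. For $j\ne m$, let
$$U_j=(P-P_j)^\circ=P(I-P_j)P-(I-P)P_j(I-P).$$

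These matrices have three properties.

1. Each $U_j$ has a positive semidefinite block on $S_m$ and a negative semidefinite block on $S_m^\perp$. Therefore $\langle U_i,U_j\rangle\ge0$ for all $i,j$.
2. Each $U_j$ is nonzero, since $U_j=0$ would force $S_m\subseteq S_j$ and $S_m^\perp\subseteq S_j^\perp$.
3. The matrix $U_j$ acts as $I$ on $S_m\cap S_j^\perp$ and as $-I$ on $S_m^\perp\cap S_j$. Therefore $\|U_j\|^2\ge|D_m-D_j|$.

Condition on $W-W^\circ$. Then $(V_m-V_j)/\|U_j\|$ equals $\langle U_j/\|U_j\|,W^\circ\rangle$ plus a constant, so Lemma 5.3 applies. The maximizer $m_*$ is almost surely unique. After removing the conditioning, we obtain
$$\mathbb P\big(m_*=m,\ V_m-V_j\le\alpha\|U_j\|\text{ for some }j\ne m\big)\le K\alpha L^3\,\mathbb P(m_*=m)+6e^{-2L}.$$
Sum over $m$ and use $Me^{-2L}\le1/N$. ∎

**Proof of Lemma 5.5.** We use the smoothing and interpolation method of Chernozhukov et al. (2015), in the Stein kernel form of Nourdin et al. (2014) and Koike (2019). All indices range over $\mathcal M_0$. We may assume that some two dimensions differ by at least $b$. Fix the offsets, and define
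$$\Gamma(x)=2\max_m\,(a_m+x_m)-\max_{|D_m-D_{m'}|\ge b}(a_m+x_m+a_{m'}+x_{m'}).$$
A $(b,\delta)$-tie implies $\Gamma(Z)\le2\delta$.

*Smoothing.* Form $\tilde\Gamma$ by replacing each maximum with $\tau\log\sum\exp(\cdot/\tau)$, where $\tau=\delta/L$. Then $|\tilde\Gamma-\Gamma|\le2\delta$. The gradient of a smoothed maximum is a weighted mean of its coefficient vectors, and its Hessian is their covariance divided by $\tau$. Hence $\sum_m|\partial_m\tilde\Gamma|\le4$ and $\sum_{m,m'}|\partial_{mm'}\tilde\Gamma|\le12/\tau$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,4]$ and zero on $[5,\infty)$. The function $F=\chi(\tilde\Gamma/\delta)$ satisfies
$$\mathbf 1(\Gamma\le2\delta)\le F\le\mathbf 1(\Gamma\le7\delta),\qquad\sum_{m,m'}|\partial_{mm'}F|\le KL/\delta^2.\tag{A.7}$$

*Comparison.* Let $G_m=\sqrt2\langle P_m,W\rangle-2\langle\xi,v_m\rangle$, where $W$ and $\xi$ are standard Gaussian and independent of each other and of $\varepsilon$. Put
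$$T_{mm'}=\langle P_m\varepsilon-2v_m,\ 2P_{m'}\varepsilon-2v_{m'}\rangle .$$
Then $\mathbb ET_{mm'}=2\operatorname{tr}(P_mP_{m'})+4\langle v_m,v_{m'}\rangle=\mathbb EG_mG_{m'}$.

Since $Z_m=\langle\varepsilon,P_m\varepsilon-2v_m\rangle-\operatorname{tr}P_m$, integration by parts gives $\mathbb E[Z_mf(Z)]=\sum_{m'}\mathbb E[T_{mm'}\partial_{m'}f(Z)]$ for smooth $f$ with bounded gradient. Therefore, with $Z^u=\sqrt u\,Z+\sqrt{1-u}\,G$ for $0<u<1$,
$$\frac d{du}\mathbb EF(Z^u)=\frac12\sum_{m,m'}\mathbb E\big[(T_{mm'}-\mathbb ET_{mm'})\,\partial_{mm'}F(Z^u)\big].$$

The quadratic part of $T_{mm'}$ has a matrix of operator norm at most $2$ and Frobenius norm at most $2\sqrt N$. Its linear part has a coefficient vector of norm at most $6\sqrt N$, because $\beta_m\le N$ on $\mathcal M_0$. After diagonalizing the symmetrized matrix, Bernstein's inequality gives $|T_{mm'}-\mathbb ET_{mm'}|\le K(\sqrt{Nx}+x)$ with probability at least $1-4e^{-x}$. A union bound yields $\mathbb E\max_{m,m'}|T_{mm'}-\mathbb ET_{mm'}|\le K\sqrt{NL}$. By (A.7),
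$$\mathbb P(\Gamma(Z)\le2\delta)\le\mathbb P(\Gamma(G)\le7\delta)+K\sqrt NL^{3/2}/\delta^2 .$$

*Isolation.* If $\Gamma(G)\le7\delta$, two models whose dimensions differ by at least $b$ are within $7\delta$ of $\max_m(a_m+G_m)$. One of them differs in dimension from the maximizer by at least $b/2$. Condition on $\xi$, divide the scores by $\sqrt2$, and apply Lemma 5.4 with $\alpha=7\delta/\sqrt b$. This gives $\mathbb P(\Gamma(G)\le7\delta)\le KL^3\delta/\sqrt b+6/N$. ∎

**Proof of Theorem 4.1.** *The first bound.* Let $\mathcal I=[1-w,1+w]\subseteq[1/2,3/2]$, and fix $C\in \mathcal I$. For $m=\hat m(C)$, comparison with $m_1$ gives
$$X_m-D_m\ge(X_{m_1}-N)-N/2 .$$
On $\Omega_x$, inequality (A.2) then yields $\beta_m\le K(N+x)$. So (A.1) gives
$$\langle\varepsilon,P_mY-\mu\rangle-D_m=\|P_m\varepsilon\|^2-D_m-\langle\varepsilon,v_m\rangle\le K(\sqrt{Nx}+x).$$
The left side has expectation $\operatorname{sdf}(C)$. Integrating the tail bound $4Me^{-x}$ over $x\ge L$ gives $\operatorname{sdf}(C)\le K\sqrt{NL}$. By Lemma 5.1,
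$$\mathbb E\,\mathcal E(\mathcal I)\le KA\sqrt{L/N}.\tag{A.8}$$

Suppose $32L\le b\le N/24$, and work on $\Omega\cap\{J\le b\}$. By Lemma A.1, we can choose a vertex in each of the intervals
$$[\,5N/8+2jb,\ 5N/8+(2j+1)b\,],\qquad j=0,1,\dots,$$
that lies in $\mathcal D$. This gives at least $N/(16b)$ consecutive pairs of chosen vertices, each pair at distance at least $b$.

Let $m,m'$ be such a pair, with $D_m>D_{m'}$. The edges between them are jumps located in $\mathcal I$. Sum over these edges, using the notation from the proof of Lemma 5.1. The Cauchy–Schwarz inequality and (A.3) give
$$\sum_i\frac{\|Q_iY\|^2}{\Delta_i}\ge\frac{\|(P_m-P_{m'})Y\|^2}{D_m-D_{m'}}\ge\frac12 .$$
Thus $\mathcal E(\mathcal I)\ge N/(32b)$. By (A.8) and Markov's inequality,
$$\mathbb P(J\le b)\le5/N+KbA\sqrt L/N^{3/2}.$$
For general $b$, apply this with $b+32L$ in place of $b$. Since $A\ge\sqrt{NL}$, the term $5/N$ is absorbed, and the claimed bound is trivial when $b+32L>N/24$.

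*The second bound.* Suppose $b\le N/3200$. The function $p(b,\delta)$ is nondecreasing in $\delta$, so we may combine Lemmas 5.2 and 5.5 with
$$\delta=2r^2A/N^2+(Nb)^{1/6}L^{-1/2}.$$
This gives
$$\mathbb P(J\le b)\le K\left(L^3\frac{Ab^{3/2}}{N^2}+L^{5/2}\frac{N^{1/6}}{b^{1/3}}+\frac1N\right).$$
The same inequality is trivial for $b>N/3200$, since $A\ge\sqrt N$. At $b=N^{7/11}$, both $Ab^{3/2}/N^2$ and $N^{1/6}b^{-1/3}$ are at most $N^{-1/22}$. Applying the inequality with $\max\{b,N^{7/11}\}$ in place of $b$ completes the proof. ∎

**Proof of Theorem 4.2.** Work on $\Omega\cap\{J>b\}$, and note that (2) implies $b\ge L$. Let $m$ and $m'$ be the larger and smaller models at the jump $\hat C$. Both are optimal at $\hat C$, and $D_m\ge b$ and $N-D_{m'}\ge b$.

Let $j$ attain $\beta(b/2)$, so that $D_m-D_j\ge D_m/2$. By optimality of $m$ and (A.2),
$$(\hat C-1)(D_m-D_j)\le(X_m-D_m)-(X_j-D_j)\le\tfrac32\beta(b/2)+16\sqrt{D_mL}.$$
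Hence $\hat C-1\le3\beta(b/2)/b+32\sqrt{L/b}\le\eta$.

By optimality of $m'$, we have $\hat C(N-D_{m'})\ge X_{m_1}-X_{m'}$. If $S_{m_1}$ contains every model, the right side equals $\|(P_{m_1}-P_{m'})Y\|^2$, and (A.3) gives $\hat C\ge1-2\sqrt{2L/b}$. Otherwise, (A.2) gives $X_{m_1}-X_{m'}\ge N-D_{m'}-16\rho$, so $\hat C\ge1-16\rho/b$. In both cases $\hat C\ge1-\eta$.

For any model $j$, let $\ell_j=\|P_jY-\mu\|^2=\beta_j+\|P_j\varepsilon\|^2$. The criterion at $2\hat C$, minus $\|\varepsilon\|^2$, equals
$$\ell_j+2\langle\varepsilon,v_j\rangle-2(\|P_j\varepsilon\|^2-D_j)+2(\hat C-1)D_j .$$
By (A.1), $2|\langle\varepsilon,v_j\rangle|\le\eta\beta_j+2L/\eta$ and $|\|P_j\varepsilon\|^2-D_j|\le\eta D_j+3L/\eta$. In particular, $D_j\le(\|P_j\varepsilon\|^2+3L/\eta)/(1-\eta)$. So the displayed quantity differs from $\ell_j$ by at most
$$\eta\beta_j+4\eta D_j+8L/\eta\le5\eta\ell_j+10L/\eta .$$
It follows that $(1-5\eta)\ell_{\hat m(2\hat C)}\le(1+5\eta)\min_j\ell_j+20L/\eta$. This implies (3), because $\eta\le1/10$. ∎

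**Proof of Corollary 4.3.** Here $N=n$ and $\rho=0$. Either condition implies $R+L=o(n)$, so eventually $B\le R$ and $A\le n/256$.

Fix $\eta$ and take $b=K(R/\eta+L/\eta^2)$ with $K$ large. Then $\beta(b/2)\le R$, and (2) holds. Under (a), the first bound in (1) tends to zero. Under (b), the second does, because $L^3AR^{3/2}=o(n^2)$ and $L=n^{o(1)}$. Theorem 4.2 now gives the first two claims.

On $\Omega$, we have $\min_j\ell_j\ge R/2-4L$, which gives the limit of the ratio when $L=o(R)$. The last claim follows from $B\le R$ and $L\asymp\log n$. ∎

**Proof of Theorem 6.1.** (i) The model of dimension $d$ gives the bounds on $R$ and $B$. Up to a vertical shift, $H$ is the concave majorant of the partial sums of the $Y_i^2$. By the tail bounds above and a union bound, with probability at least $1-K/n$ we have $|\varepsilon_d|\le2\sqrt{\log n}$ and
$$\Big|\sum_{i\in S}(Y_i^2-1-\mu_i^2)\Big|\le K\big(\sqrt{|S|\log n}+\log n\big)\tag{A.9}$$
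for every interval of indices $S$ not containing $d$. Then $Y_i^2\le K\log n$ for $i\ne d$, while $Y_d^2/d\ge(K_0/4)\log n$. For large $K_0$, the first edge of $H$ is therefore $[0,d]$.

Consider any later edge, of length $l\ge\log n$, and let $q=\lfloor l/2\rfloor$. The partial sums lie on or below this edge and meet it at both ends. So the average of its first $q$ increments is at most the average of its last $q$ increments. The corresponding averages of the $\mu_i^2$ differ in the opposite direction, by $\theta(l-q)/n$. By (A.9),
$$\frac{\theta l}{2n}\le K\sqrt{\frac{\log n}{l}},\qquad\text{and so}\qquad l\le K(n/\theta)^{2/3}\log^{1/3}n .$$
For large $K_0$, all later edges are thus shorter than $d$. Hence $\hat C$ is the largest slope of $H$, and $2\hat C$ selects the null model.

(ii) Split the coordinates into the block $\{1,\dots,d\}$ and at most $3n/d$ further blocks of size at most $d-1$. Take as models the spans of all unions of blocks. Then $L\le Kn/d$, $R\le d$ and $B=0$.

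The criterion separates over the blocks. Each block gives one jump of its own size, located at its average of the $Y_i^2$, and these locations are almost surely distinct. Thus $\hat C$ is the average over the first block. As in (i), it exceeds all other block averages with probability at least $1-K/n$, and then $2\hat C$ selects no block.

(iii) Let $d=\lceil\sqrt n\rceil$. Take a first block of $3d$ coordinates, and split the rest into at most $d$ blocks of size at most $d$. A model uses none, any $d$, or all $3d$ of the coordinates in the first block, together with any union of the other blocks. Then $M\le2^{4d}$.

The first block gives jumps of sizes $d$ and $2d$. Almost surely, all other jumps have size at most $d$. Thus $\hat C$ is the average of the $2d$ smallest among $3d$ independent $\chi_1^2$ variables. It converges in probability to $\mathbb E[\varepsilon_1^2\mid|\varepsilon_1|\le a]$, where $\mathbb P(|\varepsilon_1|\le a)=2/3$. Since $a<1$ and the density of $|\varepsilon_1|$ is decreasing, this limit is less than $1/3$.

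Let $m=\hat m(2\hat C)$. When $2\hat C\le2/3$, comparison with the full model gives $\|(I-P_m)\varepsilon\|^2\le\frac23(n-D_m)$. On $\Omega$, inequality (A.3) then forces $n-D_m\le72L$. Hence $\|\varepsilon\|^2-48L\le\|\hat\mu_{\rm jump}\|^2\le\|\varepsilon\|^2$ with probability tending to one. ∎

**Proof of Corollary 6.2.** The condition $s>s_*$ is equivalent to $(2s+1)^2>3/2$.

(i) Uniformly over $\Theta_s$, we have $R=O(n^{1/(2s+1)})$ and $B=O(n^{1-2s})$. Condition (b) of Corollary 4.3 holds when $3/(2s+1)+2-4s<4$, that is, when $s>s_*$. The corollary applies to every sequence of means in $\Theta_s$, which gives uniformity. The rate follows from (3) and $\mathbb E\min_j\ell_j\le R$.

(ii) In Theorem 6.1(i), take $\theta=n^{-2s}/2$, the smallest allowed $d$, and $\mu_d^2=nd^{-2s}/2$. Then $\mu\in\Theta_s$. Moreover, $d=n^{a+o(1)}$ with $a=2(2s+1)/3<1/(2s+1)$. For large $n$, it follows that $d\le n/2$ and $\mu_d^2\ge K_0d\log n$. With probability tending to one, the loss is therefore at least $\mu_d^2=n^{1-2sa+o(1)}$, and $1-2sa>1/(2s+1)$. ∎
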